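\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\E}{E}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\diff}{\mathrm d}
\newcommand{\tO}{\tilde O}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{Pointwise Lower Bounds on the Sample Size for Unbiased Estimation of a Probability with Guaranteed Normalized Mean Absolute Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Sequential procedures that estimate a probability $p$ without bias, and with normalized mean absolute error at most $\varepsilon$ for all $p$, are studied. Whatever the stopping rule, the average sample size is shown to be at least $2(1-p)/(\pi\varepsilon^2p)-3/(p(1-p))$ at every $p$. One procedure attains the leading term for all $p$ as $\varepsilon\to0$. A second-order bound is also obtained. It implies that an unbiased procedure with the same guarantee as inverse binomial sampling with $N$ successes observes on average at least $N(1-p)-O(N^{-1/3})$ successes at each $p\le1/2$. Hence, for $N\to\infty$ and $Np\to0$, no fixed fraction of one success can be saved, even at a single $p$ chosen in advance.
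\end{abstract}

\section{Introduction}

The cost of estimating a probability $p$ by simulation is measured by the number $\bn$ of Bernoulli trials. (Bold symbols denote random variables.) Inverse binomial sampling stops at the $N$-th success, and so uses $N/p$ trials on average. Mendo \cite{Mendo09} proved that, for $N\ge2$, the unbiased estimator $(N-1)/(\bn-1)$ has a mean absolute error (MAE) smaller than $\alpha_Np$ for all $p$, where
\[
\alpha_N=\frac{2(N-1)^{N-1}e^{-N+1}}{(N-1)!}.
\]
He found that this costs slightly more than a fixed sample size chosen with knowledge of $p$, and proposed looking for less conservative stopping rules. This letter bounds what any other unbiased procedure can gain, at each value of $p$.

For the mean square error, such a question is addressed by the sequential Cram\'er--Rao inequality \cite{Wolfowitz47} \cite{DeGroot59}, which relates error and average sample size at the same $p$. That approach fails for the MAE. As shown in Section \ref{sec:disc}, an unbiased estimator can have normalized MAE $\varepsilon$ at $p=1/2$ with only $1/\varepsilon$ trials on average.

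Other available bounds do not settle the question either. Those in \cite{Mendo12a} \cite{Mendo12b} allow any estimator, but keep the stopping rule fixed. Minimax results such as \cite{Wolfowitz50} allow any stopping rule, but concern the worst parameter value. The pointwise bounds in \cite{Dagum00} \cite{Huber17}, stated for confidence guarantees, lose a constant factor. Two-point inequalities for the mean absolute deviation are given in \cite{Derumigny23}.

It is shown here that an MAE guarantee for all $p$, together with unbiasedness, does give a pointwise bound with the exact leading constant. For small $p$ the additive constant is found as well. The proofs count only the errors that point towards the parameter value of interest. A similar one-sided choice underlies Pratt's confidence intervals of minimum expected length at a point \cite{Pratt61}.

\section{Results}
\label{sec:res}

A \emph{procedure} consists of a stopping time $\bn$, almost surely finite for every $p\in(0,1)$, and a real-valued estimator $\hp$ based on the trials observed. Both may be randomized. The procedure \emph{guarantees} $\varepsilon$ if $\E_p|\hp-p|\le\varepsilon p$ for all $p\in(0,1)$. Let
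\[
q=1-p,\qquad M=\frac{2}{\pi\varepsilon^2},\qquad c(p)=\frac{5+3p-p^2}{6}.
\]
The bounds are stated for $p\E_p[\bn]$, which is the average number of successes.

\begin{theorem}\label{th:1}
For any $\varepsilon>0$, every unbiased procedure that guarantees $\varepsilon$ satisfies
\begin{equation}\label{eq:first}
p\E_p[\bn]\ge Mq-\frac3q\quad\text{for all }p\in(0,1).
\end{equation}
More generally, let $F$ be a distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$. Consider a procedure for independent, identically distributed observations. Suppose that, under every distribution with the same null sets as $F$, it stops almost surely and estimates the mean without bias and with normalized MAE at most $\varepsilon$. Then
\begin{equation}\label{eq:general}
\E_F[\bn]\ge\frac{M\sigma^2}{\mu^2}-\frac{3}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
There is an absolute constant $C$ such that every unbiased procedure that guarantees $\varepsilon$ satisfies
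\begin{equation}\label{eq:second}
p\E_p[\bn]\ge Mq+\frac{c(p)-C(Mq^2)^{-1/3}}{q}\quad\text{for all }p\in(0,1).
\end{equation}
\end{theorem}

For $\varepsilon=\alpha_N$, Stirling's formula gives $M=N-5/6+O(1/N)$. Since $c(p)\ge5/6$, Theorem \ref{th:2} has the following consequence.

\begin{corollary}
There is an absolute constant $C'$ such that, for $N\ge2$, every unbiased procedure that guarantees $\alpha_N$ satisfies
\begin{equation}\label{eq:cor}
p\E_p[\bn]\ge N(1-p)-C'N^{-1/3}\quad\text{for all }p\in(0,1/2].
\end{equation}
\end{corollary}

Inverse binomial sampling has $p\E_p[\bn]=N$. It therefore attains \eqref{eq:second} and \eqref{eq:cor} up to $o(1)$ when $N\to\infty$ and $Np\to0$. The leading term $Mq$ can be attained for all $p$ at once.

\begin{theorem}\label{th:3}
For any $\varepsilon>0$ there is an unbiased procedure that guarantees $\varepsilon$ and has $p\E_p[\bn]<Mq+3\sqrt M+3$ for all $p\in(0,1)$.
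\end{theorem}

In the lower bounds, unbiasedness is used only to split the MAE into equal halves:
\begin{equation}\label{eq:halves}
\E_p[(\hp-p)^+]\le\varepsilon p/2,\qquad \E_p[(p-\hp)^+]\le\varepsilon p/2.
\end{equation}
Given a continuous increasing function $g$, define the one-sided loss
\[
\ell(x,y)=\begin{cases}(g(x)-y)^+,&x>0,\\ (y-g(x))^+,&x\le0.\end{cases}
\]
The next lemma bounds an integral of this loss, whatever the estimate $y$.

\begin{lemma}
Let $\kappa>0$ and $s,\lambda\in\mathbb R$ satisfy $D=\kappa/2-\lambda s>0$, and let
\[
w(x)=\frac1{1+\lambda x}\exp\left(sx-\frac{\kappa x^2}{2(1+\lambda x)}\right).
\]
For $z>0$, let $x_-(z)<0<x_+(z)$ be the roots of $Dx^2-(s+\lambda z)x-z$. Then, for all $y\in\mathbb R$ and $Z>0$,
\begin{equation}\label{eq:lemma}
\int_{x_-(Z)}^{x_+(Z)}\ell(x,y)w(x)\,\diff x\ge\frac1D\int_0^Z\frac{g(x_+)-g(x_-)}{x_+-x_-}\,e^{-z}\,\diff z.
\end{equation}
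\end{lemma}

\begin{proof}
The quadratic equals $\kappa x^2/2-(sx+z)(1+\lambda x)$, which is positive if $1+\lambda x=0$. Hence $1+\lambda x>0$ on $[x_-,x_+]$, and $w(x_\pm)=e^{-z}/(1+\lambda x_\pm)$. Implicit differentiation gives
\[
\frac{\diff x_\pm}{\diff z}=\pm\frac{1+\lambda x_\pm}{D(x_+-x_-)}.
\]
Both branches are thus monotone, and on each of them $w(x)|\diff x|$ becomes $e^{-z}\diff z/(D(x_+-x_-))$. Adding the two contributions and using $\ell(x_+,y)+\ell(x_-,y)\ge g(x_+)-g(x_-)$ yields \eqref{eq:lemma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
It suffices to prove \eqref{eq:general}, of which \eqref{eq:first} is the Bernoulli case. Let $\tau=M\sigma^4/\mu^2$ and $t=\sigma^2\E_F[\bn]$. The claim is $t\ge\tau-3$, so it can be assumed that $\tau>3$ and $t<\tau$.

The observations will be generated by Skorokhod's embedding \cite{Skorokhod65}. The distribution $F$ is a mixture of distributions with mean $\mu$ supported on pairs $\{\mu-a,\mu+b\}\subset[0,1]$, with $a,b>0$ or $a=b=0$. The average of $ab$ in the mixture is $\sigma^2$. Let $\bW$ be a Brownian motion with unit variance and drift $\theta$. For each observation, draw $(a,b)$ independently, wait until the increment of $\bW$ since the previous observation reaches $-a$ or $b$, and output $\mu$ plus that increment. The outputs are independent. Their common distribution has the same null sets as $F$, and equals $F$ for $\theta=0$. Let $g(\theta)$ be its mean.

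Given $a,b>0$, with $l=a+b\le1$, the conditional mean is
\[
g_{a,b}(\theta)=\mu-a+l\,\frac{\int_{-a}^0e^{-2\theta u}\,\diff u}{\int_{-a}^be^{-2\theta u}\,\diff u}
=\mu-a+l\,e^{b\theta}\frac{\sinh a\theta}{\sinh l\theta}\le\mu+a(e^{b\theta}-1).
\]
Since $a\le\mu$ and $b\le1$, it follows that
\begin{equation}\label{eq:gup}
\int_{-\infty}^\infty g(\theta)e^{-\tau\theta^2/2}\,\diff\theta\le\mu\sqrt{2\pi/\tau}\;e^{1/(2\tau)}.
\end{equation}
Differentiating the quotient of integrals gives
\[
g_{a,b}'(\theta)=\left(\frac{l\theta}{\sinh l\theta}\right)^2\int_{-a}^0\int_0^b\frac{2(v-u)}l\,e^{2\theta(b-a-u-v)}\,\diff v\,\diff u>0.
\]
The first factor is at least $e^{-\theta^2/3}$. The weight $2(v-u)/l$ has total mass $ab$, and the mean of $2(b-a-u-v)$ with respect to it is $2(b-a)/3$. Using $e^x\ge1+x$ and averaging over $(a,b)$,
\begin{equation}\label{eq:glow}
g'(\theta)\ge\sigma^2(1+\beta\theta-\theta^2/3)
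\end{equation}
for a constant $\beta$ with $|\beta|\le2/3$.

Let $\hat{\boldsymbol\mu}$ be the estimator and $\bT$ the Brownian time at which the procedure stops. Put $\bX=\bW_{\bT}$ and $\bk=\tau+\bT$. For $\theta=0$, Wald's identities give $\E_0[\bT]=\E_0[\bX^2]=t$ and $\E_0[\bX]=0$. The likelihood ratio of drift $\theta$ to drift $0$ at time $\bT$ is $\exp(\theta\bX-\theta^2\bT/2)$. As in \eqref{eq:halves}, $\E_\theta[\ell(\theta,\hat{\boldsymbol\mu})]\le\varepsilon g(\theta)/2$. Integrating this against $e^{-\tau\theta^2/2}$, and using \eqref{eq:gup} and the definition of $\tau$,
\begin{equation}\label{eq:int}
\E_0\int_{-\infty}^\infty\ell(\theta,\hat{\boldsymbol\mu})\,e^{\theta\bX-\bk\theta^2/2}\,\diff\theta\le\frac{\sigma^2}\tau e^{1/(2\tau)}.
\end{equation}

For each outcome, apply the Lemma with $\lambda=0$, $s=X$ and $Z\to\infty$. Here $D=\kappa/2$ and $x_\pm=m\pm(m^2+2z/\kappa)^{1/2}$, with $m=X/\kappa$. By \eqref{eq:glow}, the difference quotient in \eqref{eq:lemma} is at least $\sigma^2(1+\beta m-4m^2/9-2z/(9\kappa))$. Thus \eqref{eq:int} implies
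\begin{equation}\label{eq:key}
\frac{e^{1/(2\tau)}}{2\tau}\ge\E_0\left[\frac1{\bk}+\frac{\beta\bX}{\bk^2}\right]-\frac49\E_0\left[\frac{\bX^2}{\bk^3}+\frac1{2\bk^2}\right].
\end{equation}
For $\theta=0$, It\^o's formula shows that the nonnegative process $\bW_u^2/(\tau+u)^3+1/(2(\tau+u)^2)$ has drift $-3\bW_u^2/(\tau+u)^4$. It is therefore a supermartingale, and the last expectation in \eqref{eq:key} is at most $1/(2\tau^2)$. For the first expectation, completing the square and using $\kappa\ge\tau$ gives
\begin{align*}
\frac1\kappa+\frac{\beta X}{\kappa^2}-\frac{4\tau-\kappa+\beta X}{4\tau^2}
&=\frac1{4\tau^2}\left(\frac{(\kappa-2\tau)^2}\kappa-\frac{\beta X(\kappa-2\tau)(\kappa+2\tau)}{\kappa^2}\right)\\
&\ge-\frac{\beta^2X^2(\kappa+2\tau)^2}{16\tau^2\kappa^3}\ge-\frac{X^2}{4\tau^3}.
\end{align*}
Multiplying \eqref{eq:key} by $4\tau^2$ now yields
\[
2\tau e^{1/(2\tau)}\ge3\tau-t-t/\tau-8/9.
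\]
For $\tau>3$ the left-hand side is at most $2\tau+6(e^{1/6}-1)<2\tau+10/9$. As $t/\tau<1$, this gives $t\ge\tau-3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Let $p_*$ be the point at which \eqref{eq:second} is to be proved, with $q_*=1-p_*$ and $\tau_*=Mq_*^2$. It can be assumed that $\tau_*$ exceeds a large absolute constant, because otherwise the right-hand side of \eqref{eq:second} is negative for suitable $C$. The argument is centred at a slightly smaller point $p$, defined by
\[
p_*=p(1+qx_*),\qquad x_*=\frac\gamma\tau,\qquad\gamma=\frac{7+p}3,\qquad\tau=Mq^2.
\]
Such a $p\in(0,p_*)$ exists by continuity, and $\tau>\tau_*$. All estimates below are for $\tau\to\infty$, uniformly in $p$ and in the procedure. The notation $\tO(\cdot)$ allows for an additional fixed power of $\ln\tau$.

For an outcome with $k$ successes in $n$ trials, let $X=k-np$ and $T=npq$. The likelihood ratio of $p(1+qx)$ to $p$ is
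\[
\Lambda(x)=(1+qx)^k(1-px)^{n-k}=e^{X\chi(x)-T\varphi(x)},
\]
where, with $d=q-p$ and $h=1-3pq$,
\begin{align*}
\chi(x)&=\ln\frac{1+qx}{1-px}=x-\frac d2x^2+\frac h3x^3+O(x^4),\\
\varphi(x)&=-\frac{\ln(1+qx)}q-\frac{\ln(1-px)}p=\frac12x^2-\frac d3x^3+\frac h4x^4+O(|x|^5).
\end{align*}
Take $g(x)=x$ and $y=(\hat p-p)/(pq)$. On $I=\{x:|x|\le\tau^{-1/2}\ln^2\tau\}$ define
\[
\omega(x)=\exp\left(-x-\frac{\tau x^2}{1+qx}+\tau\varphi(x)\right),\qquad
V=\int_I\ell(x,y)\frac{\Lambda(x)\omega(x)}{1+qx}\,\diff x.
\]
Let $\bV\ge0$ be the value of $V$ when the procedure stops. Its mean will be bounded from both sides.

\emph{Upper bound.} By \eqref{eq:halves}, the mean of $\ell(x,\boldsymbol y)$ under $p(1+qx)$ is at most $\varepsilon(1+qx)/(2q)=(1+qx)/\sqrt{2\pi\tau}$. Hence $\tau\E_p[\bV]\le\sqrt{\tau/(2\pi)}\int_I\omega$. For $x=u/\sqrt\tau\in I$, and with $a=(1+q)/3$,
\[
\ln\omega(x)=-\frac{u^2}2+\frac{au^3-u}{\sqrt\tau}+\frac{(h/4-q^2)u^4}\tau+\tO(\tau^{-3/2}).
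\]
Expanding the exponential and using the moments of the normal distribution,
\begin{equation}\label{eq:Vup}
\tau\E_p[\bV]\le1+\frac A\tau+\tO(\tau^{-3/2}),
\end{equation}
where
\[
A=\frac{15a^2-6a+1}2+\frac{3h}4-3q^2=\frac{p^2+17p-5}{12}.
\]

\emph{Lower bound for a regular outcome.} Call an outcome regular if $T\le6\tau$ and $|X|\le\sqrt\tau\ln\tau$. For such an outcome let
\[
\xi=\frac X\tau,\qquad\zeta=\frac{T+X-\tau}\tau,\qquad\rho=\tau^{-3/2}+\zeta^2\tau^{-1/2}.
\]
Then $\xi=\tO(\tau^{-1/2})$, $\zeta=O(1)$ and $(|\xi|+|\zeta|)/\tau=\tO(\rho)$. Choose the parameters of the Lemma as
\[
\kappa=\tau(2+\zeta-2p\xi),\qquad\lambda=q+\frac{4p\xi-(1+p)\zeta}{3(2+\zeta-2p\xi)},\qquad s=X-1+\lambda-q.
\]
They satisfy
\begin{equation}\label{eq:match}
\kappa=\tau+T+dX,\qquad\frac{\kappa\lambda}2=\tau q+\frac{hX+d(T-\tau)}3.
\end{equation}
In particular $\lambda-q=O(|\xi|+|\zeta|)$ and $\tau/3\le D\le4\tau$. The logarithm of the ratio of $\Lambda(x)\omega(x)/(1+qx)$ to $w(x)$ equals
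\begin{multline*}
\left[\ln\frac{1+\lambda x}{1+qx}-(\lambda-q)x\right]\\
+\left[\frac{\kappa x^2}{2(1+\lambda x)}-\frac{\tau x^2}{1+qx}+X(\chi(x)-x)-(T-\tau)\varphi(x)\right].
\end{multline*}
The first bracket is $O((|\xi|+|\zeta|)x^2)$. In the second, the terms in $x^2$ and $x^3$ cancel by \eqref{eq:match}, leaving $O(\tau(|\xi|+|\zeta|)x^4)$. Both brackets are thus $\tO(\rho)$ on $I$. For $Z=2\ln\tau$ the roots $x_\pm(Z)$ are $O(\tau^{-1/2}\ln\tau)$, and so lie in $I$. The Lemma then gives
\begin{equation}\label{eq:VD}
\tau V\ge\tau/D-\tO(\rho).
\end{equation}

Substituting the parameters into $D=\kappa/2-\lambda s$ shows that $D/\tau=1-\xi+\Delta$, with
\[
\Delta=\frac\zeta2+\frac q\tau-\frac{2p}3\xi^2+\frac{1+p}6\xi\zeta+\tO(\rho).
\]
Consider the identity
\[
\frac\tau D=\frac1{1-\xi}-\frac\Delta{(1-\xi)^2}+\frac{\tau\Delta^2}{(1-\xi)^2D}.
\]
Since $\Delta=\zeta/2+\tO(\tau^{-1}+|\zeta|\tau^{-1/2})$, the last term is at least $\Delta^2/5\ge\zeta^2/30-\tO(\tau^{-2})$. Expanding the other two terms,
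\[
\frac\tau D\ge1-\frac q\tau+\xi+\left(1+\frac{2p}3\right)\xi^2-\frac\zeta2(1+\gamma\xi)+\frac{\zeta^2}{30}-\tO(\rho).
\]
Now $\xi^2=(X^2-T)/\tau^2+1/\tau+\tO(\rho)$ and, by the choice of $x_*$, $\Lambda(x_*)=1+\gamma\xi+\tO(1/\tau)$. For large $\tau$, the term $\zeta^2/30$ absorbs the part of $\tO(\rho)$ that contains $\zeta^2$. Consequently \eqref{eq:VD} becomes
\begin{equation}\label{eq:VQ}
\tau V\ge Q-\tO(\tau^{-3/2}),
\end{equation}
where $Q$ is defined, for any outcome, as
\[
Q=1+\frac{5p}{3\tau}+\frac X\tau+\left(1+\frac{2p}3\right)\frac{X^2-T}{\tau^2}-\frac{T+X-\tau}{2\tau}\Lambda(x_*).
\]

\emph{Other outcomes.} Let $n_1=\lceil5\tau/(pq)\rceil$ and $\bn'=\min(\bn,n_1)$. Let $\bX$, $\bT$ and $\bQ$ be evaluated at time $\bn'$, so that $\bT\le6\tau$. Suppose first that $|\bX|\le\sqrt\tau\ln\tau$. If $\bn\le n_1$, then \eqref{eq:VQ} applies. If $\bn>n_1$, then $\bT\ge5\tau$ and $\bQ\le-1+o(1)$, so that $\tau\bV\ge\bQ$ trivially.

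By the maximal form of Bernstein's inequality, the event $|\bX|>\sqrt\tau\ln\tau$ has probability $O(\tau^{-4})$ under $p$. In addition $|\bQ|=O(e^{4|\bX|/\tau})$, because $\varphi\ge0$ and $0<\chi(x_*)\le3/\tau$. The means $\E_p[e^{\pm8\bX/\tau}]$ do not exceed their values at the fixed time $n_1$, which are $O(1)$. By the Cauchy--Schwarz inequality, this event contributes $O(\tau^{-2})$ to $\E_p|\bQ|$. Therefore
\begin{equation}\label{eq:Vlow}
\tau\E_p[\bV]\ge\E_p[\bQ]-\tO(\tau^{-3/2}).
\end{equation}

\emph{Combination of the bounds.} As $\bn'$ is bounded, $\E_p[\bX]=\E_p[\bX^2-\bT]=0$ and $\E_{p_*}[\bX]=x_*\E_{p_*}[\bT]$. The factor $\Lambda(x_*)$ changes the measure from $p$ to $p_*$, and so
\[
\E_p[\bQ]=1+\frac{5p}{3\tau}-\frac{(1+x_*)\E_{p_*}[\bT]-\tau}{2\tau}.
\]
Since $10p/3-2A=c(p)$, comparing \eqref{eq:Vup} with \eqref{eq:Vlow} gives
\[
(1+x_*)\E_{p_*}[\bT]\ge\tau+c(p)-\tO(\tau^{-1/2}).
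\]
Finally, $q_*=q(1-px_*)$, from which
\[
\frac{p_*q_*\E_{p_*}[\bn]}{\tau_*}=\frac{1+qx_*}{1-px_*}\cdot\frac{pq\E_{p_*}[\bn]}\tau\ge\frac{(1+x_*)\E_{p_*}[\bT]}\tau.
\]
Using $\tau_*/\tau=1+O(1/\tau)$ and $c(p)=c(p_*)+O(1/\tau)$, it follows that
\[
p_*q_*\E_{p_*}[\bn]\ge\tau_*+c(p_*)-\tO(\tau^{-1/2}),
\]
which implies \eqref{eq:second} at $p_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
A pilot sample is used to gain the factor $q$, as Huber \cite{Huber22} does for confidence guarantees.

According to \cite{Mendo09}, the unbiased estimator in inverse binomial sampling with $r+1$ successes has normalized MAE
\[
\varepsilon_r(p)=2\binom{n_0-1}rp^rq^{n_0-r},\qquad n_0=\lfloor r/p\rfloor+1.
\]
Stirling's bounds give $\binom{n_0}rp^rq^{n_0-r}\le\sqrt{n_0/(2\pi r(n_0-r))}$, and thus
\[
\varepsilon_r(p)^2\le\frac2\pi\left(\frac1r-\frac1{n_0}\right)\le\frac2\pi\left(\frac qr+\frac1{r^2}\right).
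\]
Let $K=\lceil\sqrt M\rceil$. Count the number $\bj$ of failures in $K-1$ trials, and then apply the above scheme to new trials with $\br=K(\bj+2)$. The estimator is conditionally unbiased, hence unbiased.

Let $\bj'\le\bj+1$ be the number of failures in the first $K$ trials. Then
\[
Kq\E\left[\frac1{\bj+2}\right]=\E\left[\frac{\bj'}{\bj'+1}\right]\le1-\E\left[\frac1{\bj+2}\right].
\]
This implies $\E[q/\br+1/\br^2]\le1/K^2\le1/M$. By Jensen's inequality the normalized MAE is at most $\varepsilon$. Lastly,
\[
p\E_p[\bn]=(K-1)p+\E[\br]+1=(K-1)^2q+3K<Mq+3\sqrt M+3.\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:disc}

For a normalized MAE of $10\%$, the choice in \cite{Mendo09} is $N=65$. By \eqref{eq:first}, any unbiased procedure with this guarantee needs more than $60.5$ successes on average at every $p\le10^{-3}$. The possible saving is below $7\%$. This holds even if the procedure is designed around a correct guess of $p$ and is allowed to be arbitrarily expensive elsewhere.

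As $p\to0$, a fixed sample of size $(N-1)/p$ has a normalized MAE that tends to $\alpha_N$. The gap between sequential and fixed-size sampling observed in \cite{Mendo09} thus amounts to one success. The Corollary shows that, for $N\to\infty$ and $Np\to0$, the whole of this success is needed at every such $p$. For $p\le1/2$, the relative saving over inverse binomial sampling is at most $p+C'N^{-4/3}$. Theorem \ref{th:3} achieves a relative saving of $p-O(N^{-1/2})$.

The guarantee cannot be replaced by a bound on the error at the point of interest alone. Given an integer $m\ge2$, stop at the first positive time when the number of successes minus the number of failures equals $-m$, $0$ or $m$. Output $0$, $1/2$ or $1$ respectively. Reaching $m$ requires the first trial to be a success, and reaching $-m$ requires it to be a failure. A path that returns to $0$ has the same probability as its reflection, for any $p$. The output is therefore the conditional probability that the first trial was a success, as in the construction of \cite{Girshick46}, and is unbiased. At $p=1/2$, the gambler's ruin formulas give $\E[\bn]=m$ and probability $1/m$ of reaching $\pm m$. The normalized MAE at that point is $\varepsilon=1/m$, with $1/\varepsilon$ trials on average. If the same error is to be guaranteed for all $p$, \eqref{eq:first} requires at least $2/(\pi\varepsilon^2)-12$ trials at $p=1/2$.

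For normal observations the method has no remainder. Consider unit variance, and an unbiased sequential estimator of the mean whose MAE never exceeds $\varepsilon$. Taking $g(\theta)=\theta$, $\tau=M$ and $\bT=\bn$, the argument leading to \eqref{eq:key} gives $1/M\ge\E_0[2/(M+\bn)]$. By Jensen's inequality and translation, $\E_\theta[\bn]\ge2/(\pi\varepsilon^2)$ for every $\theta$. The fixed-size sample mean attains this whenever $M$ is an integer.

Since only \eqref{eq:halves} is used, the bounds \eqref{eq:first} and \eqref{eq:second} also hold for biased estimators whose MAE plus absolute bias is at most $\varepsilon p$ for all $p$. Other biased estimators are not covered. The term $c(p)$ has been shown to be best possible only in the limit $N\to\infty$, $Np\to0$. Whether it can be attained for fixed $p$ is left open.

\section{Conclusion}

An unbiased procedure that guarantees a normalized MAE $\varepsilon$ needs, to first order as $\varepsilon\to0$, an average of $2(1-p)/(\pi\varepsilon^2p)$ trials at every $p$, and this number suffices. For rare events, in the regime $N\to\infty$ and $Np\to0$, inverse binomial sampling is optimal among unbiased procedures at each $p$ separately, to within a vanishing fraction of one success.

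\end{document}
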